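\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\var}{\mathfrak{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{A Maximum Principle for Closed-Loop Stochastic Stackelberg Games with a Nonconvex Follower under Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
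We prove a maximum principle for the leader of a stochastic Stackelberg differential game with closed-loop memoryless information, smooth coefficients and an unconstrained follower. Earlier principles assume that the follower's Hamiltonian system is uniquely solvable for every strategy of the leader. We show that this fails already in the scalar linear quadratic game, and we replace it by conditions at the optimum: two bounded derivatives of the strategy, fourth moments, and quadratic growth of the follower's cost away from finitely many best responses. If there are several best responses, we add boundedness conditions and a Slater-type condition, and each unused response contributes a new term to the principle. The minimum condition is global when the diffusion is uncontrolled and the follower's Hamiltonian grows quadratically away from its minimizer. It is a variational inequality when the diffusion is controlled and the leader's constraints are convex. In an explicit example, omitting the new term gives the optimal feedback gain the wrong sign.

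\section{Introduction}
The solution concept of von Stackelberg \cite{St} describes two players, one of whom can commit. The leader publishes a strategy, the follower optimizes against it, and the leader takes this reaction into account when deciding what to publish. In a dynamic game the outcome depends on what the published strategy may observe. We consider global solutions under closed-loop memoryless information: the leader commits for the whole horizon to a rule $u(t,x)$, which depends on the current state and on the past of the noise.

Papavassilopoulos and Cruz \cite{PC} derived necessary conditions for the deterministic game. They replace the follower by his Hamiltonian system and treat $u$ and $\partial u/\partial x$ along the trajectory as independent controls. Bensoussan, Chen and Sethi \cite[Theorem 4.1]{BCS} carried this over to stochastic games with uncontrolled diffusion, where the Hamiltonian system is a forward-backward stochastic differential equation (FBSDE). Zhang and Zhang \cite[Theorem 2.1]{ZZ} admitted controls in the diffusion, under convex constraints and monotonicity conditions. Both stochastic theorems assume that, for \emph{every} strategy of the leader, the follower has exactly one best response and his FBSDE has exactly one solution. Other solution concepts have been studied by other methods. Hern\'andez et al.\ \cite{HHHP} use stochastic targets for strategies depending on the path of the state. Li, Zhang and Zhu \cite{LZZ} study a leader who guards against all approximate responses.

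Replacing the follower by his stationarity conditions is known as the first-order approach. Mirrlees \cite{Mi} showed in a static setting that it can fail, and that distant best responses then need multipliers of their own; see also Ke and Ryan \cite{KR} and Ye and Zhu \cite{YZ}. Ye \cite{Ye} obtained necessary conditions for deterministic bilevel control problems from the follower's value function under a calmness condition. The difficulty is built into closed-loop games, since a nonlinear rule $u(t,x)$ can make even a linear quadratic follower face a nonconvex problem. In fact, the unique solvability assumed in \cite{BCS,ZZ} fails in the nontrivial scalar linear quadratic games of Proposition \ref{nonunique}, for every horizon and every positive bound on $\partial u/\partial x$.

Our main result, Theorem \ref{main}, does not use the first-order approach. The coefficients are smooth and belong to one of the two regimes of section \ref{s2}, and all other hypotheses concern the optimal strategy $u^*$. We assume that $u^*$ has two bounded derivatives, that fourth moments are finite, and that the follower's cost under $u^*$ grows quadratically away from finitely many best responses. With one best response we recover the conditions of \cite{BCS}. With several, under additional boundedness and Slater-type conditions, the leader's minimum condition also involves the values of her rule on trajectories that the follower does not take. These are the counterparts of Mirrlees' terms. The main new difficulty is that the follower can use the early noise to switch to another response on an event of small probability, so his responses are not isolated from each other in the mean square sense.

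The result has limits. Unlike \cite{BCS,ZZ}, we do not constrain the follower's control. For nonconvex followers we ask for one more derivative of $u^*$ than they do. We do not treat infinitely many best responses, or the existence of solutions.

Section \ref{s2} sets up the game. Section \ref{s3} studies the follower's reaction to a variation of the leader's strategy. Section \ref{s4} states and proves the maximum principle. Section \ref{s5} shows that no hypothesis on the optimum is needed for affine dynamics, a strongly convex follower and unconstrained values of the leader's control. It also gives two examples, which show that neither the new terms nor the growth condition can be omitted.

\section{Problem formulation and definition of solutions}\label{s2}
Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\F,\mathbb P)$, with augmented natural filtration $(\F_t)_{0\le t\le T}$. For a measurable process $Y$, adapted or not, put
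\[
\|Y\|_k^k=\E\Big(\int_0^T|Y|^2dt\Big)^{k/2},\qquad [Y]_k^k=\E\sup_{t\le T}|Y(t)|^k,\qquad \|Y\|=\|Y\|_2 .
\]
The predictable processes with $\|Y\|_k<\infty$ form $\M^k$, and the continuous adapted processes with $[Y]_k<\infty$ form $\Sp^k$. Convergence in measure refers to $dt\times d\mathbb P$.

With $b=(f,\sigma)$ and $b\,d\bar W=f\,dt+\sigma\,dW$, the state equation is
\begin{equation}\label{state}
dx(t)=b\big(t,x(t),u(t,x(t)),v(t)\big)\,d\bar W(t),\qquad x(0)=x_0\in\R^n .
\end{equation}
The leader ($k=1$) and the follower ($k=2$) minimize $J_k=\E\,\Co_k$, where
\[
\Co_k(u,v)=\int_0^Tg_k\big(t,x(t),u(t,x(t)),v(t)\big)dt+G_k(x(T)).
\]
The following assumption is in force throughout.

\medskip\noindent\textbf{(A)} The maps $b,g_k$ are predictable and $G_k$ is $\F_T$-measurable. All are $C^2$ in $(x,u,v)\in\R^{n+m_1+m_2}$. The derivatives $Db$, $D^2b$, $D^2g_k$, $D^2G_k$ are bounded. The values of $b,g_k,G_k,Dg_k,DG_k$ at the origin are bounded by a random variable with moments of all orders.

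\medskip\noindent\textbf{Strategies:} The follower chooses an $\R^{m_2}$-valued $v\in\M^2$. Fix sets $U\subset\R^{m_1}$ and $\Lambda\subset\R^{m_1\times n}$. The class $\U^1$ consists of the predictable fields $u(t,x)$ with values in $U$ that are $C^1$ in $x$, with $u(\cdot,0)\in\M^2$ and with $\partial_xu$ bounded and $\Lambda$-valued. The class $\U^2\subset\U^1$ consists of those that are $C^2$ in $x$ with $\partial_x^2u$ bounded. The leader's strategy set $\U$ may be either of these. The deterministic, time-independent elements $\psi(x)$ of $\U^2$ are called \emph{laws}. A ball $\Lambda$ gives the gain bound of \cite{BCS}, and $\Lambda=\{0\}$ gives the open-loop game.

\medskip\noindent\textbf{Solutions:} A pair $(u^*,v^*)\in\U\times\M^2$ is a \emph{Stackelberg solution} if $v^*$ minimizes $J_2(u^*,\cdot)$ and if, for each $u\in\U$ with $\inf J_2(u,\cdot)>-\infty$ and each $\vartheta>0$, some $v\in\M^2$ satisfies
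\begin{equation}\label{sol}
J_2(u,v)\le\inf J_2(u,\cdot)+\vartheta,\qquad J_1(u,v)\ge J_1(u^*,v^*)-\vartheta .
\end{equation}
This use of approximate responses is close to that in \cite{LZZ}. If each $u$ has a best response $\Psi(u)$, with ties broken by any rule, and $u^*$ minimizes $J_1(u,\Psi(u))$, then $(u^*,\Psi(u^*))$ is a solution in our sense. So our necessary conditions apply to the solution concept of \cite{BCS}.

\medskip
For $P=(p,q)\in\R^n\times\R^{n\times d}$, the follower's Hamiltonian is
\[
H_2(t,x,u,v,P)=\la P,b(t,x,u,v)\ra+g_2(t,x,u,v).
\]
We work in either of two regimes.

\medskip\noindent\textbf{Regime I:} $U$ and $\Lambda$ are arbitrary, $\sigma=\sigma(t,x)$, and there are $c_0>0$ and a map $\varphi=\varphi(t,x,u,p)$ such that
\begin{equation}\label{phi}
H_2(t,x,u,v,P)\ge H_2(t,x,u,\varphi,P)+c_0|v-\varphi|^2\qquad(u\in U,\ v\in\R^{m_2}).
\end{equation}
Adding two instances of \eqref{phi} shows that $\varphi$ is Lipschitz in $u$ with constant $C(1+|p|)$. It need not be differentiable.

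\medskip\noindent\textbf{Regime II:} $U$ and $\Lambda$ are convex, and $\sigma$ may depend on both controls.

\medskip
We use the standard moment estimates for SDEs and the following result of \cite{BDHPS}. Let $k>1$. A backward SDE with Lipschitz generator $\Phi$ has a unique solution in $\Sp^k\times\M^k$ if its terminal value and $\int_0^T|\Phi(t,0,0)|dt$ belong to $L^k$.

\section{The follower's problem}\label{s3}
\subsection{The first-order approach revisited}
Let $v$ be a best response to $u\in\U^1$, with state $x$. The classical maximum principle \cite{YZh} gives $(p,q)\in\Sp^2\times\M^2$ with
\begin{equation}\label{adj}
dp=-\big(\partial_xH_2+(\partial_xu)^\top\partial_uH_2\big)dt+q\,dW,\qquad p(T)=DG_2(x(T)),\qquad \partial_vH_2=0 .
\end{equation}
In regime I it also gives $v=\varphi(t,x,u(t,x),p)$. The resulting FBSDE \eqref{state}, \eqref{adj} is the one assumed in \cite{BCS} to be uniquely solvable for all $u\in\U^1$.

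\begin{prop}\label{nonunique}
Consider the scalar game with constant coefficients
\[
dx=(Ax+B_1u+B_2v)dt+Cx\,dW,\qquad J_2=\tfrac12\E\Big[\int_0^T(Qx^2+Rv^2)dt+Gx(T)^2\Big],
\]
where $B_1B_2x_0\ne0$, $Q\ge0$ and $R,G>0$. Let $U=\R$ and $\Lambda=[-K,K]$. For all $K,T>0$ there is $u\in\U^1$ for which the follower's FBSDE has at least two solutions.
\end{prop}
\begin{proof}
Put $s=B_2^2/R$. For $k\in\{0,K\}$, the equation
\[
-\dot\pi_k=(2A+C^2+B_1k)\pi_k-s\pi_k^2+Q,\qquad\pi_k(T)=G,
\]
has a positive solution on $[0,T]$. Let $dX_k=(A-s\pi_k)X_kdt+CX_kdW$, $X_k(0)=x_0$. The difference $\pi_K-\pi_0$ solves a linear equation with source $B_1K\pi_K$, so it has the strict sign of $B_1$ on $[0,T)$. Hence $X_K(t)/X_0(t)=\exp(-s\int_0^t(\pi_K-\pi_0))\ne1$, and $e(t)=|X_K(t)-X_0(t)|>0$ for $t>0$.

Take a smooth $\theta$ supported in $(-1,1)$ with $\theta(0)=0$, $\theta'(0)=1$ and $|\theta'|\le1$. Set $u(0,\cdot)=0$ and
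\[
u(t,x)=Ke(t)\,\theta\big((x-X_K(t))/e(t)\big),\qquad t>0.
\]
Then $u\in\U^1$, $u(t,X_k)=0$ and $\partial_xu(t,X_k)=k$. By It\^o's formula, $(x,p,q)=(X_k,\pi_kX_k,C\pi_kX_k)$ solves the FBSDE for both values of $k$.
\end{proof}

\subsection{Conditions at the optimal strategy}
Fix a solution $(u^*,v^*)$. Write $F=J_2(u^*,\cdot)$ and $F^*=F(v^*)$, and let $x^v$ be the state of $(u^*,v)$. Let $v^0=v^*,v^1,\dots,v^N$ be minimizers of $F$, where $N\ge0$. Denote their states by $x^i$ and their adjoint processes by $P^i=(p^i,q^i)$, and put
\[
u^i=u^*(t,x^i),\qquad\Gamma^i=\partial_xu^*(t,x^i),\qquad H_2^i(t,x,u,v)=H_2(t,x,u,v,P^i(t)).
\]
For a function $\Phi(t,x,u,\Gamma,v)$ and a law $\psi$, define the increment along the $i$-th response by
\begin{equation}\label{incr}
\delta^i\Phi(t,\psi)=
\begin{cases}
\Phi\big(t,x^i,\psi(x^i),\partial\psi(x^i),\varphi(t,x^i,\psi(x^i),p^i)\big)-\Phi&\text{in regime I},\\[2pt]
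\la\partial_u\Phi,\psi(x^i)-u^i\ra+\la\partial_\Gamma\Phi,\partial\psi(x^i)-\Gamma^i\ra&\text{in regime II},
\end{cases}
\end{equation}
where the omitted arguments are $(t,x^i,u^i,\Gamma^i,v^i)$.

Call $\chi\in\U^2$ a \emph{test strategy} if it equals $u^*$ outside a predictable set $A(\chi)\subset(\tau,T]\times\Omega$, for some $\tau>0$, on which the processes
\begin{equation}\label{bdd}
\chi(t,x^i)-u^i,\qquad P^i,\qquad Dg_k(t,x^i,u^i,v^i)\qquad(0\le i\le N,\ k=1,2)
\end{equation}
are bounded. We abbreviate $\delta^i\Phi(t,\chi(t,\cdot))$ to $\delta^i\Phi(t,\chi)$. Finally, let $\iota_\tau(v)$ be the smallest index $i$ that minimizes $\int_0^\tau|v-v^i|^2dt$. It is an $\F_\tau$-measurable random variable. Our hypotheses are as follows.

\medskip\noindent\textbf{(H1)} $u^*\in\U^2$, and $u^*(\cdot,0),v^0,\dots,v^N\in\M^4$.

\medskip\noindent\textbf{(H2)} For each $\tau\in(0,T]$ there is $c_\tau>0$ such that, for all $v\in\M^2$ and with $\iota=\iota_\tau(v)$,
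\[
F(v)-F^*\ge c_\tau\big([x^v-x^\iota]_2^2+\|v-v^\iota\|^2\big).
\]

\noindent\textbf{(H3)} (Required only if $N\ge1$.) The Hessian of $(x,v)\mapsto H_2^0(t,x,u^*(t,x),v)$ at $(x^0,v^0)$ is a bounded process. Moreover, there are $\tau_0,\kappa_0,M>0$ and a test strategy $\chi^\circ$, equal to $u^*$ on $[0,\tau_0]$, such that for $1\le i\le N$
\begin{gather*}
\E\Big[\int_0^T(\delta^iH_2^i-\delta^0H_2^0)(t,\chi^\circ)\,dt\,\Big|\,\F_{\tau_0}\Big]\ge\kappa_0,\\
\E\big[\Co_1(u^*,v^i)-\Co_1(u^*,v^0)\,\big|\,\F_{\tau_0}\big]\le M .
\end{gather*}
The first inequality is the Slater-type condition. It says that the leader can break the tie in favor of $v^*$, whatever has been observed by time $\tau_0$.

\begin{rem}
For $N=0$, (H2) reads $F(v)-F^*\ge c\|v-v^*\|^2$. It follows from a stability estimate $\|v-v^*\|\le L\|F'(v)\|$ for the Hamiltonian system under the single strategy $u^*$, where $F'(v)$ is $\partial_vH_2$ along $v$. Indeed, let $\lambda=\frac12\|v-v^*\|>0$. Ekeland's principle \cite{Ek} gives $v'$ with $\|v'-v\|\le\lambda$ and $\|F'(v')\|\le(F(v)-F^*)/\lambda$, whence $\lambda^2\le L(F(v)-F^*)$. This is a standard argument in variational analysis.

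For $N\ge1$ the index in (H2) has to be random. Switching from $v^0$ to $v^1$ at time $\tau$, on an $\F_\tau$-event of probability $\frac12$, costs the follower an amount that tends to zero with $\tau$.
\end{rem}

\subsection{The response to a variation}\label{s33}
Assume (H1)--(H3). We write $a=(x,v)$ and $a^i=(x^i,v^i)$. A star on a coefficient means that $u^*$ has been substituted, as in $b^*(t,a)=b(t,x,u^*(t,x),v)$, and $D=(D_x,D_v)$ is then the derivative in $a$. When $i$ is understood, $H^*$ stands for $(H_2^i)^*$. We also put
\[
\nabla H_2^i(t,x,u,\Gamma,v)=\big(\partial_xH_2^i+\Gamma^\top\partial_uH_2^i,\ \partial_vH_2^i\big).
\]
By (H1), the process $\Pi=\sum_i(|P^i|+|\partial_ug_2(t,x^i,u^i,v^i)|)$ belongs to $\M^4$. Since $Db^*$ and $\partial_xu^*$ are bounded and Lipschitz,
\begin{equation}\label{Pi}
|DH^*(a+Z)-DH^*(a)|\le C|Z|+C\big(\Pi+|a-a^i|\big)\min(1,|Z|).
\end{equation}
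In particular $|D^2H^*(a^i)|\le C(1+\Pi)$.

A \emph{variation} $\var$ consists of a bounded predictable process $w$ vanishing near $t=0$ and a finite, possibly empty, list of weights $\alpha_j>0$ and test strategies $\chi_j$. It \emph{starts after} $\tau>0$ if $w=0$ and all $\chi_j=u^*$ on $[0,\tau]$; we then take $A(\chi_j)\subset(\tau,T]\times\Omega$. Variations form a convex cone, with addition given by adding the $w$'s and joining the lists. Put $\delta^i\Phi=\sum_j\alpha_j\delta^i\Phi(t,\chi_j)$. By \eqref{bdd}, each term is bounded for $\Phi=b,\,g_k,\,\nabla H_2^i$. Define
\begin{gather*}
d\xi^i=\big(Db^*(a^i)(\xi^i,w)+\delta^ib\big)d\bar W,\qquad\xi^i(0)=0,\\
Y_k^i=\int_0^T\big(Dg_k^*(a^i)(\xi^i,w)+\delta^ig_k\big)dt+\la DG_k(x^i(T)),\xi^i(T)\ra ,
\end{gather*}
and, for processes $Z=(z,h)$,
\[
\mathcal L^i(Z)=\E\int_0^T\la D^2H^*(a^i)(\xi^i,w)+\delta^i\nabla H_2^i,Z\ra dt+\E\la D^2G_2(x^i(T))\xi^i(T),z(T)\ra .
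\]
The process $\xi^i$ belongs to every $\Sp^m$, so the coefficients of $\mathcal L^i$ are square integrable. If $\var$ starts after $\tau$, It\^o's formula for $\la p^i,\xi^i\ra$ and \eqref{adj} give
\begin{equation}\label{Y2}
\E[Y_2^i\,|\,\F_\tau]=\E\Big[\int_0^T\delta^iH_2^i\,dt\,\Big|\,\F_\tau\Big].
\end{equation}

For small $\eps>0$ we now construct a strategy $u^\eps\in\U^2$ and comparison controls $\bar v^i$. In regime II, let
\[
u^\eps=u^*+\eps\hat u,\qquad\hat u=\sum\nolimits_j\alpha_j(\chi_j-u^*),\qquad\bar v^i=v^i+\eps w,
\]
and put $E=\emptyset$, $c_0=1$. In regime I we use diffuse spike variations, as in \cite{LY}. Choose disjoint sets $I_j\subset[0,T]$ of period $T/l$, where $I_j$ occupies a subinterval of relative length $\eps\alpha_j$ in each period. By the Riemann--Lebesgue lemma and bounded convergence, we can take $l=l(\eps)$ so large that
\begin{equation}\label{avg}
\Big[\int_0^\cdot(1_{I_j}-\eps\alpha_j)\,\delta^i\Phi(t,\chi_j)\,dt\Big]_4\le\eps^2\qquad\text{for all }i,j\text{ and }\Phi=b,\,g_k,\,\nabla H_2^i .
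\end{equation}
Let $E_j=A(\chi_j)\cap(I_j\times\Omega)$ and $E=\bigcup_jE_j$. On $E_j$ set $u^\eps=\chi_j$ and $\bar v^i=\varphi(t,x^i,\chi_j(t,x^i),p^i)$. Off $E$ set $u^\eps=u^*$ and $\bar v^i=v^i+\eps w$. The time sections of $E$ have length at most $C\eps$, and $\bar v^i-v^i$ is bounded.

In both regimes, $\bar x^i$ is the state of $(u^\eps,\bar v^i)$ and $\bar a^i=(\bar x^i,\bar v^i)$. A superscript $\eps$ on a coefficient means that $u^\eps$ has been substituted. Constants $C$ may depend on $\var$ and $\tau$, but not on $\eps$.

\begin{lem}\label{L1}
We have $[\bar x^i-x^i]_m=O(\eps)$ for all $m$, $[\bar x^i-x^i-\eps\xi^i]_4=O(\eps^2)$, and
\begin{equation}\label{costexp}
\Co_k(u^\eps,\bar v^i)-\Co_k(u^*,v^i)=\eps Y_k^i+O(\eps^2)\quad\text{in }L^2(\Omega).
\end{equation}
\end{lem}
\begin{proof}
Let $s=\bar x^i-x^i$. The defect $b^\eps(x^i,\bar v^i)-b^*(a^i)$ is $O(\eps)$ off $E$. On $E$ it is bounded and has no diffusion component. This gives the first estimate.

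By Taylor's formula, $s-\eps\xi^i$ solves a linear equation with coefficient $D_xb^*(a^i)$ and three forcing terms. They are a term of size $O(\eps^2+|s|^2)$, a drift of size $O(\eps+|s|)1_E$, and, in regime I, the integrals in \eqref{avg} with $\Phi=b$. This gives the second estimate.

Expand the costs in the same way. The term $s-\eps\xi^i$ and the quadratic remainders are now multiplied by factors of size at most $C(1+|Dg_k(t,x^i,u^i,v^i)|+|s|^2)$, or $C(1+|DG_k(x^i(T))|)$ at time $T$. By (H1) these factors are bounded in $\M^4$ and $L^4$ respectively. H\"older's inequality gives \eqref{costexp}.
\end{proof}

The next lemma compares a deviation of the follower under $u^\eps$ with a deviation under $u^*$. This avoids a second-order expansion of $F$, which need not be twice Fr\'echet differentiable on $\M^2$. A random superscript selects among the $N+1$ given objects; for example, $\Co_k(u^\eps,\bar v^\iota)=\sum_i1_{\{\iota=i\}}\Co_k(u^\eps,\bar v^i)$.

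\begin{lem}\label{L2}
Let $\var$ start after $\tau$, and let $\eps\to0$ along a sequence. For each $\eps$, let $\iota$ be an $\F_\tau$-measurable index, and let $v\in\M^2$ have state $x$ under $u^\eps$. Put
\[
Z=(z,h)=(x,v)-\bar a^\iota,\qquad\tilde h=h1_{E^c},\qquad\tilde v=v^\iota+\tilde h,\qquad\rho=\eps+[z]_2+\|h\|.
\]
Then $\tilde v\in\M^2$ and $\tilde v=v$ on $[0,\tau]$. If $\rho\to0$, then
\begin{equation}\label{key}
\begin{split}
J_2(u^\eps,v)-\E\Co_2(u^\eps,\bar v^\iota)\ge{}&F(\tilde v)-\E\Co_2(u^*,v^\iota)+c_0\|h1_E\|^2\\
&+\eps\sum\nolimits_i\mathcal L^i(1_{\{\iota=i\}}Z)-o(\rho^2).
\end{split}
\end{equation}
\end{lem}
\begin{proof}
Nothing is perturbed on $[0,\tau]$, and processes indexed by $\iota$ are adapted on $[\tau,T]$. This gives the claims on $\tilde v$. We work on $[\tau,T]$ and write $a,\bar a,\xi,p,H$ for the objects with index $\iota$. Put $s=\bar x^\iota-x^\iota$ and $\tilde z=x^{\tilde v}-x^\iota$. Then $\tilde z(\tau)=z(\tau)$ and $[\tilde z]_2\le C\rho$. Define
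\begin{align*}
R(z,h)={}&\E\int_\tau^T\big\{H^*(a+(z,h))-H^*(a)-\la D_xH^*(a),z\ra\big\}dt\\
&+\E\big\{G_2(x^\iota(T)+z(T))-G_2(x^\iota(T))-\la p(T),z(T)\ra\big\},\\
R^\eps={}&\E\int_\tau^T\big\{H^\eps(\bar a+Z)-H^\eps(\bar a)-\la D_xH^*(a),z\ra\big\}dt\\
&+\E\big\{G_2(\bar x^\iota(T)+z(T))-G_2(\bar x^\iota(T))-\la p(T),z(T)\ra\big\}.
\end{align*}
By It\^o's formula for $\la p,z\ra$, the left side of \eqref{key} equals $R^\eps+\E\la p(\tau),z(\tau)\ra$. Likewise $F(\tilde v)-\E\Co_2(u^*,v^\iota)=R(\tilde z,\tilde h)+\E\la p(\tau),z(\tau)\ra$. It therefore suffices to prove
\begin{gather}
R^\eps\ge R(z,\tilde h)+c_0\|h1_E\|^2+\eps\sum\nolimits_i\mathcal L^i(1_{\{\iota=i\}}Z)-o(\rho^2),\label{step1}\\
R(z,\tilde h)-R(\tilde z,\tilde h)=o(\rho^2).\label{step2}
\end{gather}

\emph{Proof of \eqref{step1}.} Off $E$, the integrand of $R^\eps$ minus that of $R(z,\tilde h)$ is
\[
\big\{H^*(\bar a+Z)-H^*(\bar a)-H^*(a+Z)+H^*(a)\big\}+\big\{(H^\eps-H^*)(\bar a+Z)-(H^\eps-H^*)(\bar a)\big\}.
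\]
By \eqref{Pi}, the first bracket is at most $C(1+\Pi+|\bar a-a|)|\bar a-a||Z|$ in absolute value. Its leading term is $\eps\la D^2H^*(a)(\xi,w),Z\ra$. The second bracket is zero in regime I. In regime II we have
\[
H^\eps-H^*=\eps\int_0^1\la\partial_uH_2^\iota(t,x,u^*+\theta\eps\hat u,v),\hat u\ra\,d\theta .
\]
So, by \eqref{bdd}, the second bracket is at most $C\eps(1+|\bar a-a|+|Z|)|Z|$ in absolute value, and its leading term is $\eps\la\delta^\iota\nabla H_2^\iota,Z\ra$.

By continuity of the derivatives and Lemma \ref{L1}, the remainders in both brackets are at most $\eps\varpi|Z|$, where $\varpi\to0$ in measure and
\[
0\le\varpi\le C(1+\Pi+|s|)(1+|s|/\eps+|\xi|)+C|Z|.
\]
The square of this bound is uniformly integrable on $[0,T]\times\Omega$, because $\Pi\in\M^4$, $[s/\eps]_m\le C_m$ and $\|Z\|\to0$. Hence $\|\varpi\|\to0$, and the remainders contribute $o(\eps\rho)$. In the same way, the terminal terms differ by $\eps\E\la D^2G_2\,\xi(T),z(T)\ra+o(\eps\rho)$. This proves \eqref{step1} in regime II.

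In regime I we have $\delta^\iota\nabla H_2^\iota(t,\chi_j)=(\Theta_j,0)$ for a bounded process $\Theta_j$, since $\partial_vH_2$ vanishes at $\varphi$. On $E_j$, change first the control and then the state. By \eqref{phi} and \eqref{bdd},
\begin{gather*}
H^\eps(\bar a+(0,h))-H^\eps(\bar a)\ge c_0|h|^2-C|s||h|,\\
H^\eps(\bar a+Z)-H^\eps(\bar a+(0,h))-\la D_xH^*(a),z\ra\ge\la\Theta_j,z\ra-C(|s|+|Z|)|z| .
\end{gather*}
On $E$ the integrand of $R(z,\tilde h)$ is $O(|z|^2)$, and $D^2H^*(a)$ is bounded. Also
\[
\E\int_E\big(|s|+|z|+\eps|(\xi,w)|\big)|Z|\,dt\le C\sqrt\eps\,\rho^2 .
\]
Finally, the drift of $z$ is bounded by $C|Z|$, so integration by parts and \eqref{avg} give
\[
\E\int_\tau^T(1_{I_j}-\eps\alpha_j)\la\Theta_j,z\ra\,dt=O(\eps^2\rho).
\]
Together these estimates give \eqref{step1}.

\emph{Proof of \eqref{step2}.} The process $\zeta=z-\tilde z$ starts from $0$ at time $\tau$. It solves a linear SDE with bounded coefficients and forcing
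\[
b^\eps(\bar a+Z)-b^\eps(\bar a)-b^*(a+(z,\tilde h))+b^*(a)=e_1+e_2,
\]
where $e_2$ is the drift component on $E$ and $e_1$ is the rest. Since $Db^*$ is bounded and Lipschitz,
\[
|e_1|\le C(\eps+|s|)\min(1,|Z|)+C\eps|z|,\qquad|e_2|\le C|Z|1_E .
\]
Lemma \ref{L1} and H\"older's inequality give $\|e_1\|_2=o(\eps)$ and $\|e_1\|_{4/3}\le C\eps\rho$. Split $\zeta=\zeta_1+\zeta_2$ according to the two forcing terms. Then
\[
[\zeta_1]_2=o(\eps),\qquad[\zeta_1]_{4/3}\le C\eps\rho,\qquad[\zeta_2]_2\le C\sqrt\eps\,\rho .
\]
Let $\Xi=\int_\tau^T\Pi\min(1,|z|+|\tilde z|+|h|)\,dt$. By \eqref{Pi} and the mean value theorem,
\[
|R(z,\tilde h)-R(\tilde z,\tilde h)|\le C\rho[\zeta]_2+C\|\Xi\|_{L^4}[\zeta_1]_{4/3}+C\|\Xi\|_{L^2}[\zeta_2]_2 .
\]
The first two terms are $o(\rho^2)$, since $\Xi\to0$ in $L^4$ by dominated convergence. For the third, put $\bar\Pi=(\int_0^T\Pi^2dt)^{1/2}\in L^4$, fix $\theta>0$, and split according to whether $\bar\Pi\le\theta/\sqrt\eps$:
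\[
\|\Xi\|_{L^2}\le\frac{C\theta\rho}{\sqrt\eps}+\frac{C\sqrt\eps}{\theta}\Big(\E\big[\bar\Pi^4\,1_{\{\bar\Pi>\theta/\sqrt\eps\}}\big]\Big)^{1/2}=\frac{C\theta\rho}{\sqrt\eps}+o(\sqrt\eps).
\]
So the third term is at most $C\theta\rho^2+o(\eps\rho)$. As $\theta$ is arbitrary, \eqref{step2} follows.
\end{proof}

For $h\in\M^2$ let $y^h$ solve $dy^h=Db^*(a^0)(y^h,h)\,d\bar W$, $y^h(0)=0$. Define $\ell\in\M^2$ and $r=r(\var)\in\M^2$ by
\[
\la\ell,h\ra=\E\int_0^TDg_1^*(a^0)(y^h,h)\,dt+\E\la DG_1(x^0(T)),y^h(T)\ra,\qquad\la r,h\ra=\mathcal L^0(y^h,h),
\]
where the pairings on the left are in $\M^2$. Put
\[
\mathcal J(\var)=\E Y_1^0,\qquad n_i(\var)=\E[Y_2^i-Y_2^0]\quad(1\le i\le N).
\]
The maps $\mathcal J$, $r$ and $n_i$ are additive and positively homogeneous in $\var$. By \eqref{Y2}, $n_i$ does not depend on $w$.

\begin{lem}\label{L3}
If $N\ge1$ and $n_i(\var)>\kappa>0$ for $1\le i\le N$, then
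\begin{equation}\label{pen}
\mathcal J(\var)+\frac{\|\ell\|\,\|r(\var)\|}{c_T}+\frac{M\|r(\var)\|^2}{c_T\kappa}\ge0 .
\end{equation}
If $N=0$, then \eqref{pen} holds for every variation, without its last term.
\end{lem}
\begin{proof}
We first assume that $\var$ starts after $\tau$ and, if $N\ge1$, that $\tau\le\tau_0$ and
\begin{equation}\label{cond}
\E[Y_2^i-Y_2^0\,|\,\F_\tau]\ge\kappa\quad\text{a.s.},\qquad1\le i\le N .
\end{equation}

\emph{Step 1: size of the response.} We have $|\chi_j(t,x)-u^*(t,x)|\le C(1+|x-x^0|)$. Hence, for any $v$, the states under $u^\eps$ and $u^*$ differ by at most $C\eps(1+\|v\|)$ in $\Sp^2$, and
\[
|J_2(u^\eps,v)-F(v)|\le C\sqrt\eps\,(1+\|v\|^2).
\]
By (H2), $F(v)\ge\frac12c_T\|v\|^2-C$. So $J_2(u^\eps,\cdot)$ is bounded below for small $\eps$, and we can choose $v=v_\eps$ as in \eqref{sol} with $\vartheta=\eps^3$. These controls are bounded in $\M^2$, and $F(v_\eps)\to F^*$.

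Use the notation of Lemma \ref{L2} with $\iota=\iota_\tau(v)$, and let $\beta=\mathbb P(\iota\ne0)$. By (H2), $\rho\to0$. Let $K^i=\Co_2(u^\eps,\bar v^i)-\Co_2(u^*,v^i)$. By \eqref{costexp} and \eqref{cond},
\[
\E(K^\iota-K^0)\ge\eps\kappa\beta-C\eps^2\sqrt\beta .
\]
Since $J_2(u^\eps,v)\le J_2(u^\eps,\bar v^0)+\eps^3=F^*+\E K^0+\eps^3$, Lemma \ref{L2} yields
\begin{equation}\label{master}
F(\tilde v)-F^*+c_0\|h1_E\|^2+\eps\kappa\beta\le-\eps\sum\nolimits_i\mathcal L^i(1_{\{\iota=i\}}Z)+C\eps^2\sqrt\beta+o(\rho^2).
\end{equation}
We have $\iota_\tau(\tilde v)=\iota$. By (H2), the first two terms $F(\tilde v)-F^*$ and $c_0\|h1_E\|^2$ together control $\|h\|^2$ and $\E\sup_{t\le\tau}|z|^2$. By the SDE estimate on $[\tau,T]$, they control $(\rho-\eps)^2$. The right side of \eqref{master} is at most $C\eps\rho+o(\rho^2)$. Therefore
\[
\rho=O(\eps),\qquad\beta=O(\eps).
\]

\emph{Step 2: the weak limit.} Along a subsequence, $\beta/\eps\to\beta_0$, and $Z/\eps$ and $z(T)/\eps$ converge weakly in $L^2$. Let $\hat h$ be the limit of $h/\eps$. We claim that $\hat h\in\M^2$ and that the other limits are $y^{\hat h}$ and $y^{\hat h}(T)$. We use the fact that two $L^2$-bounded sequences which agree outside sets of vanishing measure have the same weak limits.

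Let $h'$ equal $v-\bar v^0$ until $\int_0^t|v-\bar v^0|^2$ reaches $\eps$, and $0$ afterwards. Let $\bar x^0+z'$ be the state of $(u^\eps,\bar v^0+h')$, and put $Z'=(z',h')$. Then $Z'$ is adapted and $\|h'\|^2\le\|h\|^2+\eps\beta=O(\eps^2)$, so $[z']_2=O(\eps)$. Also $Z'=Z$ outside an event of probability at most $\beta+\|h\|^2/\eps=O(\eps)$.

Now $dz'=(Db^*(a^0)+\Upsilon)Z'\,d\bar W$, where $\Upsilon$ is bounded and tends to $0$ in measure. Thus $\Upsilon Z'/\eps$ is bounded in $\M^2$ and tends to $0$ in $L^1$, so it tends to $0$ weakly in $\M^2$. The solution map of a linear SDE with bounded coefficients is weakly continuous, and the claim follows.

\emph{Step 3: bounds on the limit.} By (H2) with $\tau=T$,
\[
F(\tilde v)-F^*\ge c_T\,\E\min_i\int_0^T|\tilde v-v^i|^2dt .
\]
Since $\|\tilde v-v^0\|\to0$ and $\beta\to0$, the minimum equals $\int_0^T|\tilde h|^2dt$ outside events of vanishing probability. Weak lower semicontinuity gives $\liminf\eps^{-2}(F(\tilde v)-F^*)\ge c_T\|\hat h\|^2$. For $i\ge1$, $1_{\{\iota=i\}}Z/\eps$ and its terminal state value tend weakly to $0$. Dividing \eqref{master} by $\eps^2$, we obtain
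\[
c_T\|\hat h\|^2+\kappa\beta_0\le-\la r,\hat h\ra .
\]
Hence $\|\hat h\|\le\|r\|/c_T$ and $\beta_0\le\|r\|^2/(c_T\kappa)$. If $N=0$, then $\beta_0=0$.

\emph{Step 4: the leader's cost.} The gradients $Dg_1^\eps$ and $DG_1$, averaged over the segment from $\bar a^\iota$ to $\bar a^\iota+Z$, converge strongly in $L^2$ to $Dg_1^*(a^0)$ and $DG_1(x^0(T))$. By Step 2,
\[
J_1(u^\eps,v)-\E\Co_1(u^\eps,\bar v^\iota)=\eps\la\ell,\hat h\ra+o(\eps).
\]
By \eqref{costexp} and the last inequality of (H3),
\[
\E\Co_1(u^\eps,\bar v^\iota)\le J_1(u^*,v^*)+M\beta+\eps\mathcal J(\var)+o(\eps).
\]
So \eqref{sol} gives $\mathcal J(\var)+\la\ell,\hat h\ra+M\beta_0\ge0$, and \eqref{pen} follows from Step 3.

\emph{Step 5: removal of \eqref{cond}.} Let $N\ge1$, and let $\Omega_\tau\in\F_\tau$ be the event on which all the inequalities \eqref{cond} hold. Martingales of our filtration are continuous and $\F_0$ is trivial, so $\mathbb P(\Omega_\tau)\to1$ as $\tau\to0$. For small $\tau$, define a variation $\var_\tau$ as follows. Replace $w$ by $w1_{\Omega_\tau}$, replace each $\chi_j$ by $u^*$ off $\Omega_\tau$, and append, with weight $\kappa/\kappa_0$, the test strategy equal to $u^*$ on $\Omega_\tau$ and to $\chi^\circ$ off $\Omega_\tau$.

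By (H3) and \eqref{Y2}, $\var_\tau$ satisfies \eqref{cond}, and hence \eqref{pen}. The variable $Y_1^0$ and the coefficients of $\mathcal L^0$ are those of $\var$ on $\Omega_\tau$, and those of one fixed variation off $\Omega_\tau$. So $\mathcal J(\var_\tau)\to\mathcal J(\var)$ and $r(\var_\tau)\to r(\var)$. The constants in \eqref{pen} do not depend on $\tau$, and we let $\tau\to0$.
\end{proof}

\section{The maximum principle for the leader}\label{s4}
Given processes $y$, $\eta$ and $P_1=(p_1,q_1)$, the leader's Hamiltonian is
\begin{equation}\label{H1}
H_1(t,x,u,\Gamma,v)=g_1+\la P_1,b\ra-\la y,\partial_xH_2^0+\Gamma^\top\partial_uH_2^0\ra-\la\eta,\partial_vH_2^0\ra .
\end{equation}
We also put $S^i=(\Gamma^i)^\top\partial_uH_2^i(t,x^i,u^i,v^i)$.

\begin{thm}\label{main}
Assume \textup{(A)} and regime I or II. Let $(u^*,v^*)$ be a Stackelberg solution satisfying \textup{(H1)}, \textup{(H2)} and, if $N\ge1$, \textup{(H3)}. Then there are constants $\mu_1,\dots,\mu_N\ge0$ and processes $(y,\eta)\in\Sp^2\times\M^2$ and $(p_1,q_1)\in\Sp^{4/3}\times\M^{4/3}$ such that
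\begin{equation}\label{system}
\left\{
\begin{aligned}
dy&=\big((\partial_xb+\partial_ub\,\Gamma^0)y+\partial_vb\,\eta\big)d\bar W,\\
dp_1&=-\Big(\partial_xH_1+\sum_{i=1}^N\mu_i(S^i-S^0)\Big)dt+q_1dW,\qquad\partial_vH_1=0,\\
y(0)&=0,\qquad p_1(T)=DG_1(x^0(T))-D^2G_2(x^0(T))\,y(T),
\end{aligned}\right.
\end{equation}
where the derivatives of $b$ and $H_1$ are taken along $(x^0,u^0,\Gamma^0,v^0)$. Moreover, for almost every $(t,\omega)$ and every law $\psi$,
\begin{equation}\label{min}
\delta^0H_1(t,\psi)+\sum_{i=1}^N\mu_i\big(\delta^0H_2^0(t,\psi)-\delta^iH_2^i(t,\psi)\big)\ge0 .
\end{equation}
If $N=0$, $b$ is affine in $(x,u,v)$ and $u^*$ is affine in $x$, the fourth moments in \textup{(H1)} are not needed.
\end{thm}
\begin{proof}
\emph{Step 1: multipliers.} We find $\eta\in\M^2$ and $\mu_i\ge0$ such that
\begin{equation}\label{mult}
\mathcal J(\var)-\la\eta,r(\var)\ra-\sum\nolimits_i\mu_in_i(\var)\ge0\quad\text{for all variations }\var .
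\end{equation}

Let $N=0$. By Lemma \ref{L3}, the convex cone $\{(\mathcal J(\var),r(\var))\}$ in $\R\times\M^2$ misses the open convex cone $\{(s,r):s+\|\ell\|\|r\|/c_T<0\}$. Some continuous linear functional is therefore nonnegative on the first cone and negative on the second. The second contains $(-1,0)$, so the functional can be normalized to $s-\la\eta,r\ra$. This is \eqref{mult}.

Let $N\ge1$. By (H3), the formula
\[
\la\mathcal Aw,h\ra=\E\int_0^T\la D^2H^*(a^0)(y^w,w),(y^h,h)\ra dt+\E\la D^2G_2(x^0(T))y^w(T),y^h(T)\ra
\]
defines a bounded symmetric operator on $\M^2$. For bounded $w$, the representation by $R$ in the proof of Lemma \ref{L2}, taken on $[0,T]$ with index $0$, and dominated convergence give
\[
F(v^*+\eps w)-F^*=\tfrac12\eps^2\la\mathcal Aw,w\ra+o(\eps^2).
\]
By (H2) and Fatou's lemma, $\la\mathcal Aw,w\ra\ge2c_T\|w\|^2$. So $\mathcal A$ is invertible, and we set $\eta=\mathcal A^{-1}\ell$.

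The contributions of $w$ to $\mathcal J$ and $r$ are $\la\ell,w\ra$ and $\mathcal Aw$. Hence $L(\var)=\mathcal J(\var)-\la\eta,r(\var)\ra$ does not depend on $w$. The admissible $w$ are dense in $\M^2$, so we can make $r$ arbitrarily small without changing $L$ or the $n_i$. Lemma \ref{L3} then shows that $L(\var)\ge0$ whenever all $n_i(\var)>0$. Separation in $\R^{N+1}$ gives $\lambda,\mu_i\ge0$, not all zero, with $\lambda L-\sum_i\mu_in_i\ge0$. The test strategy $\chi^\circ$ makes all $n_i$ positive, so $\lambda>0$. Normalizing $\lambda=1$ gives \eqref{mult}.

\emph{Step 2: duality.} Put $y=y^\eta$, which is the first equation of \eqref{system}. Let
\[
H_1^*(t,x,v)=H_1\big(t,x,u^*(t,x),\partial_xu^*(t,x),v\big),
\]
and let $(p_1,q_1)$ solve
\begin{equation}\label{total}
dp_1=-D_xH_1^*(t,x^0,v^0)\,dt+q_1dW
\end{equation}
with the terminal value in \eqref{system}. This backward equation is linear with bounded coefficients. Its free term is bounded by $|Dg_1^*(a^0)|+C(1+\Pi)(|y|+|\eta|)$, whose time integral belongs to $L^{4/3}$. So it has a solution in $\Sp^{4/3}\times\M^{4/3}$. Since $\xi^0\in\Sp^4$, It\^o's formula for $\la p_1,\xi^0\ra$ gives
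\[
\mathcal J(\var)-\la\eta,r(\var)\ra=\E Y_1^0-\mathcal L^0(y,\eta)=\E\int_0^T\big(\la\partial_vH_1,w\ra+\delta^0H_1\big)dt .
\]

Insert this and \eqref{Y2} into \eqref{mult}. Variations with an empty list give $\partial_vH_1=0$. Next fix a law $\psi$. Let $\chi$ equal $\psi$ on a predictable set $A$ and $u^*$ elsewhere. This is a test strategy whenever $1/t$ and the processes \eqref{bdd} are bounded on $A$. So the left side of \eqref{min} has a nonnegative integral over each such set, and these sets exhaust $(0,T]\times\Omega$ up to a null set. Thus \eqref{min} holds almost everywhere for this $\psi$. The set of laws is separable for locally uniform $C^1$ convergence, and \eqref{min} is continuous in $\psi$. One null set therefore serves for all laws.

\emph{Step 3: removal of $\partial_x^2u^*$.} Fix $(t,\omega)$ outside the null set. For $e\in\R^n$, the translate $\psi_e=u^*(t,\cdot+e)$ is a law. As a function of $e$, the left side of \eqref{min} at $\psi_e$ attains its minimum $0$ at $e=0$. It is differentiable there. In regime I this holds because $\varphi$ is Lipschitz in $u$ and $\partial_vH_1=\partial_vH_2^i=0$. In both regimes, the gradient of $\delta^0H_1(t,\psi_e)$ at $e=0$ is $D_xH_1^*-\partial_xH_1$, and that of $\delta^iH_2^i(t,\psi_e)$ is $S^i$. Hence
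\[
D_xH_1^*=\partial_xH_1+\sum\nolimits_i\mu_i(S^i-S^0),
\]
and \eqref{total} becomes the second equation of \eqref{system}.

Finally, let $N=0$ and let $b$ and $u^*$ be affine. Fourth moments were used only for $\Pi\in\M^4$ and for \eqref{costexp}. Now \eqref{Pi} holds with $\Pi=0$. For $N=0$, \eqref{costexp} is needed only in $L^1$, where second moments suffice.
\end{proof}

\begin{rem}\label{recover}
Let $N=0$ in regime I. If $U=\R^{m_1}$, affine laws in \eqref{min} show that $(u^0,\Gamma^0)$ minimizes
\[
(u_1,u_2)\mapsto H_1\big(t,x^0,u_1,u_2,\varphi(t,x^0,u_1,p^0)\big)
\]
over $U\times\Lambda$. The term in $\eta$ vanishes at $\varphi$, so this is the Hamiltonian of \cite{BCS}. If $\varphi$ is differentiable, $\partial_vH_1=0$ and the chain rule turn \eqref{system} into the adjoint equations of \cite[Theorem 4.1]{BCS}.

For other sets $U$, affine laws need not be admissible. The same conclusion still holds if $U$ is the closure of its interior and $\Lambda$ is a ball about $0$ in the operator norm. For interior $u_1$ and small $c>0$, use the law $u_1+c\,u_2\tanh((x-x^0)/c)$, with $\tanh$ applied to each component.
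\end{rem}

\begin{rem}
For $\Lambda=\{0\}$ all the $S^i$ vanish, and Theorem \ref{main} is a maximum principle for open-loop games with a nonconvex follower.
\end{rem}

\section{Linear quadratic games and nonconvex examples}\label{s5}
\subsection{The convex case}
The next result covers linear quadratic games in any dimension with bounded random coefficients, when the follower's state weights are nonnegative and his control weight is uniformly positive. In particular it covers the games of Proposition \ref{nonunique}.

\begin{cor}
Assume \textup{(A)}. Let $U=\R^{m_1}$, let $b$ be affine in $(x,u,v)$, and let $G_2$ and $g_2-c|v|^2$ be convex for some $c>0$. Suppose that $\sigma=\sigma(t,x)$ or that $\Lambda$ is convex. Then every Stackelberg solution with $u^*\in\U^1$ satisfies \eqref{system} and \eqref{min} with $N=0$, in regime I or II respectively.
\end{cor}
\begin{proof}
Strong convexity gives \eqref{phi} when $\sigma=\sigma(t,x)$. Following \cite{PC,BCS}, consider the tangent strategy $\check u(t,x)=u^0+\Gamma^0(x-x^0)$, which belongs to $\U^2$. The pair $(\check u,v^*)$ has the same state, adjoint process and costs as $(u^*,v^*)$. By \eqref{adj}, $v^*$ is a stationary point of $J_2(\check u,\cdot)$. Since $J_2(\check u,\cdot)-c\|\cdot\|^2$ is convex,
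\[
J_2(\check u,v)-J_2(\check u,v^*)\ge c\|v-v^*\|^2 .
\]
So $(\check u,v^*)$ is a Stackelberg solution satisfying (H2) with $N=0$, and the last assertion of Theorem \ref{main} applies to it. For $N=0$ the conclusions involve the strategy only through $u^0$ and $\Gamma^0$.
\end{proof}

\subsection{A game with two best responses}
This example shows that the terms with $\mu_i$ cannot be omitted. All dimensions are $1$, $T=1$, $U=\R$ and $\Lambda=[-\frac12,\frac12]$. Let $dx=v\,dt+dW$ with $x_0=0$. Put $X=x-W(t)$ and $\gamma(t)=\sinh t$, and take
\begin{align*}
g_1&=\tfrac12(u-\gamma)^2+\tfrac12\big(X-\tfrac34\gamma\big)^2,&G_1&=0,\\
g_2&=\tfrac12v^2+uX,&G_2&=-\coth(1)\cosh(1)\sqrt{1+X^2}.
\end{align*}
Assumption (A) and regime I hold, with $\varphi=-p$.

\begin{prop}
The pair $u^*(t,x)=\frac12(x-W(t))$, $v^*(t)=\cosh t$ is a Stackelberg solution satisfying \textup{(H1)--(H3)} with $N=1$. The conclusions of Theorem \ref{main} hold with $\mu_1=\frac14$. With $\mu_1=0$, condition \eqref{min} fails for every choice of $(y,\eta,p_1,q_1)$.
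\end{prop}
\begin{proof}
Write $X=V+X(1)\gamma/\gamma(1)$, so that $V(0)=V(1)=0$. Since $\ddot\gamma=\gamma$,
\[
F(v)=\text{const}+\tfrac12\E\Big[\int_0^1(\dot V^2+V^2)dt+\coth(1)\Big(\sqrt{1+X(1)^2}-\cosh1\Big)^2\Big].
\]
So $v^0=\dot\gamma$ and $v^1=-\dot\gamma$ are best responses, and
\[
F(v)-F^*\ge c\,\E\min_i\int_0^1|v-v^i|^2dt .
\]
If an index $j$ attaining this minimum differs from $\iota_\tau(v)$, then $\int_0^\tau|v-v^j|^2dt\ge\frac14\int_0^\tau|v^0-v^1|^2dt\ge\tau$. As $v^0-v^1$ is bounded, the $L^2(0,1)$-distance from $v$ to $v^{\iota_\tau(v)}$ is at most $1+C/\sqrt\tau$ times the distance to $v^j$. The former distance also bounds $\sup_t|x^v-x^{\iota_\tau(v)}|$. This proves (H2), and (H1) is clear.

We have $p^i=-v^i$ and $q^i=0$. Let $\chi^\circ=u^*-1_{\{t>1/2\}}$. Then $(\delta^1H_2^1-\delta^0H_2^0)(t,\chi^\circ)=2\gamma$ for $t>\frac12$. The Hessian in (H3) is constant and the costs $\Co_1(u^*,v^i)$ are deterministic, so (H3) holds.

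To prove optimality, let $u\in\U^1$, let $v$ be any $\vartheta$-optimal response to it, and put $\bar u=u(t,W+X)$. Comparing $v$ with $-v$ and using the gain bound, we get
\[
\vartheta\ge\E\int_0^1\big(u(t,W+X)+u(t,W-X)\big)X\,dt\ge\E\int_0^1(2\bar uX-X^2)\,dt .
\]
The quadratic $g_1+\frac14(2\bar uX-X^2)$ is strictly convex in $(\bar u,X)$. It is stationary at $(\gamma/2,\gamma)$, where the added term vanishes. Hence $J_1(u,v)\ge J_1(u^*,v^*)-\vartheta/4$.

Take $\mu_1=\frac14$ and $y=\eta=p_1=q_1=0$. Then $\partial_xH_1=\gamma/4$ and $S^1-S^0=-\gamma$, so \eqref{system} holds. Put $\psi_\pm=\psi(W\pm\gamma)$. Since $\psi_-\ge\psi_+-\gamma$, the left side of \eqref{min} is
\[
\tfrac12(\psi_+-\gamma)^2-\tfrac18\gamma^2+\tfrac14\gamma(\psi_++\psi_-)\ge\tfrac12\big(\psi_+-\tfrac12\gamma\big)^2\ge0 .
\]

If \eqref{min} held with $\mu_1=0$, then $(\gamma/2,\frac12)$ would minimize $\frac12(u_1-\gamma)^2-y(u_1+u_2\gamma)$ over $\R\times[-\frac12,\frac12]$. Minimizing in $u_1$ forces $y=-\gamma/2$. For $t>0$, minimizing in $u_2$ then gives $u_2=-\frac12$, whereas $\partial_xu^*=+\frac12$.
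\end{proof}

\subsection{A game with a degenerate best response}
Finally, (H2) cannot be replaced by uniqueness of the best response, even if uniqueness holds for every strategy. Take $T=1$, $U=[0,1]$, $\Lambda=\{0\}$, $dx=(u+v)dt$, $x_0=0$, and
\[
J_1=\E\,x(1),\qquad J_2=\E\Big[\tfrac12\int_0^1v^2dt-\sqrt{1+x(1)^2}\Big].
\]
For each real $c$, the function $s\mapsto\frac12s^2-\sqrt{1+(c+s)^2}$ is strictly convex. Splitting $v$ into its time average and the rest shows that $J_2(u,\cdot)$ is strictly convex. Its stationarity condition is
\[
v(t)=\E\Big[\theta\Big(\int_0^1(u+v)\,ds\Big)\,\Big|\,\F_t\Big],\qquad\theta(x)=\frac{x}{\sqrt{1+x^2}} .
\]
Since $u\ge0$ and $\theta$ is increasing and bounded, iteration from $v=0$ increases to a solution $v\ge0$. So each $u$ has exactly one best response, and it gives $J_1\ge0$. Hence $(u^*,v^*)=(0,0)$ is a Stackelberg solution, and it satisfies (H1).

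With $N=0$, system \eqref{system} says that $p_1$ is a martingale, $\eta=p_1$, $dy=\eta\,dt$ and $p_1(1)=1+y(1)$. Taking expectations gives $p_1(0)=1+p_1(0)$, which is impossible.

\end{document}
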